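# Weighted Sampling via Score-based Generative Models up to a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free weighted sampling uses a pretrained score-based generative model (SGM) for a law $p$ to sample from $q\propto wp$. Inexpensive guidance methods are biased, and the problem is intractable in the worst case. We study general base laws and general weights whose relative orientation is uniformly random. The denoising error of a law defines its dimension at each noise level, a number between 0 and 1. When the dimensions of the base and the weight sum to at least one, we give a sampler whose KL error is an arbitrarily small fraction of the ambient dimension $d$, even when $\log w$ has order $d$. The sampler changes only the noise supplied to the pretrained model. It uses no Hessians, no resampling, and no additional calls to that model. Its schedule is a ratio of dimensions. We assume normalization conditions and concentration of the denoising error, but no smoothness, log-concavity, or product structure of the base. The threshold is sharp: for any two dimensions with sum below one, exponentially many score evaluations can be necessary.

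## 1. Introduction

An SGM trained on a law $p$ is often used to sample a reweighted law $q\propto wp$, where $w$ expresses a reward, a constraint, or an importance weight. Kim, Lee, Kim, and de Veciana [1] ask for a way to do this without training, resampling, or Hessians. Their method linearizes $w$ at the denoised estimate and damps the resulting guidance according to the posterior variance. They bound the guidance error at each time, which leaves open when such a cheap sampler can produce an accurate output law.

Some restriction is needed, because the problem is hard even for quadratic $\log w$ [2, 3, 4]. For general bases, polynomial-time samplers are known when $\log w$ is linear or is a convex function of a constant number of linear features [4, 5].

We keep both $p$ and $w$ general and randomize their relative orientation. Let $O$ have the Haar law $\mathsf H$ on orthogonal $d\times d$ matrices. The sampler is given $O$, and its target is

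$$
q_O(dx)=Z_O^{-1}\,w(Ox)\,p(dx),\qquad Z_O=\int w(Ox)\,p(dx). \tag{1}
$$

This model is exact when the weight acts on random orthonormal features. We address two questions: (i) when can $q_O$ be sampled at the score cost of an unweighted sample, and (ii) how should the posterior variance determine the schedule?

**Algorithm and Accuracy.** We run the pretrained sampler beside an auxiliary sampler that depends only on the weight, and let each supply noise to the other. If their dimension profiles sum to at least one, the KL error is at most $\epsilon d$ after $\tilde O(\epsilon^{-4})$ exchanges (Theorem 1). This gives a polynomial-time sampler for smooth, even, log-concave weights on $\Theta(d)$ random features (Corollary 1).

**A Matching Lower Bound.** For any two dimensions with sum below one, we construct instances that require exponentially many score evaluations. This holds for every algorithm, even with exponentially accurate scores (Theorem 2).

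## 2. Background on SGMs

Write $\gamma=N(0,I_d)$. We index time by the signal-to-noise ratio $t$, which is $\bar\alpha/(1-\bar\alpha)$ in the notation of [1]. For $X\sim\mu$ with finite second moment and an independent Brownian motion $W$, put

$$
Y_t=tX+W_t,\qquad M_t=m_t(Y_t)=\mathbb E[X\mid Y_t],\qquad \Sigma_t=\operatorname{Cov}(X\mid Y_t). \tag{2}
$$

By Tweedie's formula, the score of $Y_t$ is $m_t(y)-y/t$. A score evaluation is therefore an evaluation of the denoiser $m_t$. We use three standard facts.

- **(F1)** The process $Y_t-\int_0^tM_r\,dr$ is a Brownian motion in the filtration of $Y$. Also $\nabla m_t(Y_t)=\Sigma_t$ and $\frac{d}{dt}\mathbb E\operatorname{tr}\Sigma_t=-\mathbb E\operatorname{tr}\Sigma_t^2$ [6, 7].
- **(F2)** The mutual information is $I(X;Y_t)=\frac12\int_0^t\mathbb E\|X-M_r\|^2dr$ [8].
- **(F3)** If $B$ is a Brownian motion in some filtration and $u$ is adapted, the law of $B+\int u$ has KL divergence at most $\frac12\mathbb E\int\|u_t\|^2dt$ from Wiener measure [9, Proposition 1].

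Given an approximate denoiser $\hat m$ and a time grid, let $\widehat M_t=\hat m_{\underline t}(Y_{\underline t})$, where $\underline t$ is the last grid point not exceeding $t$. The ordinary sampler solves

$$
dY_t=\widehat M_t\,dt+dB_t,\qquad Y_0=0, \tag{3}
$$

and returns $Y_T/T$. Its error is measured along the true process (2) by

$$
\mathcal E=\tfrac12\int_0^T\mathbb E\|M_t-\widehat M_t\|^2dt .
$$

By (F1) and (F3), the KL divergence of the true path from the simulated path is at most $\mathcal E$.

## 3. Weighted Sampling via Coupled SGMs

Normalize $w>0$ so that $\rho=w\gamma$ is a probability measure. Thus $\rho$ is the target we would have if the base were Gaussian, and its denoiser does not involve the pretrained model. All laws are sequences indexed by $d$, and limits are taken as $d\to\infty$.

**Design Overview.** The method has two components. (i) *Noise exchange.* Samplers for $p$ and $\rho$ take turns. Each receives, as noise, the newest direction in which the other's denoised estimate has moved. (ii) *Dimension-adaptive scheduling.* The share of base noise supplied in this way is chosen so that the two estimates stay together.

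### 3.1. The Dimension Profile

Call $\mu$ **regular** if $\|\mathbb EX\|^2=o(d)$ and, for every $t\ge0$,

$$
\|X-M_t\|^2/d\longrightarrow v_\mu(t)\quad\text{in }L^1,
$$

where $v_\mu$ is deterministic and continuous, with $v_\mu(0)=1$.

Optimizing the estimator $M_t+c\,(Y_{t+r}-Y_t-rM_t)$ over $c$ gives $v_\mu(t+r)\le v_\mu(t)/(1+rv_\mu(t))$. Hence, for each $s\ge1$, there is a unique time $t_\mu(s)$ at which $v_\mu=1/s$. The function $t_\mu$ is strictly increasing and 1-Lipschitz. We define the **dimension profile**, for almost every $s$, by

$$
D_\mu(s)=\frac{d}{ds}t_\mu(s)\in[0,1].
$$

Where $v_\mu$ is differentiable, $D_\mu=v_\mu^2/|v_\mu'|$. By (F1), the finite-$d$ counterpart of this ratio is $(\mathbb E\operatorname{tr}\Sigma_t)^2/(d\,\mathbb E\operatorname{tr}\Sigma_t^2)$, a normalized effective rank of the posterior covariance. An isotropic Gaussian on a subspace of dimension $ad$ has $D_\mu\equiv a$.

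### 3.2. The Sampler and Its Schedule

Fix $h\in(0,1/2]$, and set

$$
J=\lceil h^{-1}\log(1/h)\rceil,\qquad S=e^{Jh},\qquad \Phi(s)=\int_1^s\frac{1-D_\rho(r)}{r^2}\,dr .
$$

Let $1=s_0<\dots<s_K=S$ consist of the points $e^{jh}$, $0\le j\le J$, and the first points of $[1,S]$ at which $\Phi$ reaches $h^2,2h^2,\dots$. Since $\Phi<1$, we have $K\le J+h^{-2}\le2h^{-2}$.

Put $t_k=t_p(s_k)$ and $t_k'=t_\rho(s_k)$. Write $\Delta t_k=t_k-t_{k-1}$, and similarly for other increments. The schedule is

$$
\boxed{\ \tau_k^2=\min\Big\{1,\ \frac{\Delta s_k-\Delta t_k'}{\Delta t_k}\Big\}\ } \tag{4}
$$

with $\tau_k\ge0$. The fraction is the block average of $1-D_\rho$ divided by the block average of $D_p$.

The *base sampler* is (3) for $p$. The *auxiliary sampler* is (3) with denoiser $y\mapsto O^\top\hat m_t'(Oy)$, where $\hat m'$ approximates the denoiser of $\rho$. Their grids contain the $t_k$ and the $t_k'$, respectively. To advance a sampler with a prescribed total noise, we fill in the driving path by an independent Brownian bridge.

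The algorithm keeps a subspace $V$, initially $\{0\}$, and starts with $z=0$.

> **Noise**$(x)$. Let $e$ be the normalized projection of $x$ on $V^\perp$. If that projection is zero, use a uniformly random unit vector of $V^\perp$. Draw $\chi\ge0$ with $\chi^2\sim\chi^2_{d-\dim V}$, and draw $\xi\sim\gamma$. Return $\chi e+P_V\xi$, then add $e$ to $V$.
>
> **For** $k=1,\dots,K$:
> 1. Set $G_k=\mathrm{Noise}(z)$ and draw $\xi_k\sim\gamma$. Advance the base sampler to $t_k$ with total noise $\sqrt{\Delta t_k}\,\big(\tau_kG_k+\sqrt{1-\tau_k^2}\,\xi_k\big)$. Let $x$ be its denoised estimate.
> 2. Set $G_k'=\mathrm{Noise}(x)$. Advance the auxiliary sampler to $t_k'$ with total noise $\sqrt{\Delta t_k'}\,G_k'$. Let $z$ be its denoised estimate.
>
> Continue the base sampler with fresh noise to a time $T\ge t_K$. **Return** $\widehat X=Y_T/T$.

The reason for (4) is geometric. In a short block, a fraction $D_\mu$ of the squared displacement of the denoised estimate lies along the injected noise. The remainder points in a new direction. The auxiliary sampler thus produces a new fraction $1-D_\rho$, and the base sampler follows a fraction $\tau^2D_p$. These can be made equal exactly when $D_p+D_\rho\ge1$.

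### 3.3. Sampling Accuracy

**Assumption 1** (Concentrated denoising error). The laws $p$ and $\rho$ are regular.

Laws with i.i.d. coordinates from a fixed standardized distribution are regular, including discrete ones. Along subsequences, so are normalized laws with dimension-free Lipschitz denoisers (Lemma 4). The latter is a uniform version of the Hessian bound assumed in [1]. The law $\rho$ is centered whenever $w$ is even.

**Assumption 2** (Weight regularity). For a constant $\eta$, one of the following holds.

- (a) The base is supported on $\mathbb S=\{\|x\|=\sqrt d\}$, and $\|\nabla\log w(x)\|\le\eta(\sqrt d+\|x\|)$.
- (b) The base has no atom at $0$, and $\log w(x)=d\,f(x/\|x\|)$ with $f$ $\eta$-Lipschitz on the unit sphere.

In either case the weight cannot favor samples on the basis of their norm, which no rotation could change. In case (a), multiplying $w$ by a radial function leaves $q_O$ unchanged. This freedom can be used to set the variance of $\rho$.

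**Assumption 3** (Accurate unweighted samplers). The denoisers $\hat m$ and $\hat m'$ may be randomized but do not depend on $O$. Their errors $\mathcal E$ on $[0,T]$ and $\mathcal E'$ on $[0,t_K']$ tend to zero. Their mean squared errors at the block endpoints are $o(d)$.

Because $M$ is a martingale, a mesh of $o(1/d)$ and a mean squared denoiser error of $o(1/T)$ suffice. Nothing is assumed about the accuracy of the pretrained model under $q_O$.

Define the **dimension deficit**

$$
\mathcal D=\int_1^\infty\big(1-D_p(s)-D_\rho(s)\big)_+\,\frac{ds}{s^2}.
$$

The following theorem is proved in Appendices B.1–B.4.

**Theorem 1** (Sampling gap). *Under Assumptions 1–3, there is a random vector $X^\star$ such that $\|\widehat X-X^\star\|\le2\sqrt{d/T}$ with probability $1-o(1)$, and whose conditional law $\nu_O$ given $O$ satisfies*

$$
\limsup_{d\to\infty}\ \frac1d\,\mathbb E\,\mathrm{KL}(\nu_O\,\|\,q_O)\le C(1+\eta)\sqrt{\mathcal D+h\log(1/h)} . \tag{5}
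$$

*Here $C$ is an absolute constant. If $D_p+D_\rho\ge1$ almost everywhere, the right side tends to zero with $h$, and moreover $\mathbb E\log Z_O=o(d)$.*

The difference between $\widehat X$ and $X^\star$ is the usual early-stopping error. The time $T$ may grow with $d$.

**Remark 1** (No score overhead). The pretrained model is called once per grid point, as in unweighted sampling. Averaged over $O$, its inputs have exactly the same joint law as in unweighted sampling (Appendix B.1). This is why ordinary $L^2$ accuracy suffices for exponentially large weights.

**Remark 2** (Meaning of the error). For any law $\nu$,

$$
\mathrm{KL}(\nu\|q_O)=\log Z_O-\big(\mathbb E_\nu\log w(Ox)-\mathrm{KL}(\nu\|p)\big).
$$

So (5) bounds the suboptimality in KL-regularized reward. When $\mathcal D=0$, ignoring the weight gives expected error $\mathrm{KL}(\gamma\|\rho)+o(d)$, which can have order $d$. Selecting among $N=e^{o(d)}$ unguided samples does no better, since concentration on the sphere limits the gain in expected log-weight to $O(\eta\sqrt{d\log N})$.

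### 3.4. Sharpness of the Threshold

Fix $a,b\in(0,1)$ and $c\ge1$. Consider instances satisfying Assumptions 1 and 2(a), with $D_p\ge a$ and $D_\rho\ge b$. Suppose each query $(t,y)$ to the base model returns $m_t(y)+e^{-cd}\xi$ with a fresh $\xi\sim\gamma$.

If $a+b\ge1$, Theorem 1 applies with $\mathcal D=0$. Taking $T=\log d$ and mesh $1/(d\log d)$, it uses $O(d\log^2d)$ queries. The complementary case is proved in Appendix B.6.

**Theorem 2** (Exponential cost below the threshold). *Suppose $a+b<1$. There are $\kappa>0$ and a weight with quadratic logarithm and $D_\rho\ge b$ such that the following holds. For every randomized adaptive algorithm that knows $w$ and $O$ and makes at most $e^{cd}$ queries, there is a base $p$, not depending on $O$, with these properties.*

1. *Assumptions 1 and 2(a) hold, and $D_p\equiv a$.*
2. *There are sets $\mathcal A_O$ such that, with probability $1-o(1)$, $q_O(\mathcal A_O)\ge1-e^{-d}$ and the output is farther than $\kappa\sqrt d$ from $\mathcal A_O$.*

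Since $\mathrm{KL}(\nu\|q_O)\ge\nu(\mathcal A_O^c)\,d-\log2$ on this event, any $X^\star$ within $o(\sqrt d)$ of the output has expected KL error at least $(1-o(1))d$. The query complexity therefore changes from at most nearly linear to exponential at $a+b=1$.

## 4. Applications

### 4.1. Log-Concave Weights on Many Features

Let $P$ keep $n\le ad$ coordinates, where $a<1$. Let $U:\mathbb R^n\to\mathbb R$ be even, with $0\preceq\nabla^2U\preceq LI$. For a base on $\mathbb S$, the target $q_O\propto e^{-U(POx)}p(dx)$ is obtained from any of the weights

$$
w(x)\propto\exp\Big(-U(Px)+\tfrac{1-\lambda}2\|x\|^2\Big). \tag{6}
$$

**Corollary 1.** *For a suitable $\lambda\in[1-a,1]$, Assumption 2(a) holds with $\eta=L+1$, and every subsequence of dimensions has a further subsequence on which $\rho$ is regular with $D_\rho\ge1-a$. There, Theorem 1 applies with $\mathcal D=0$ to every regular base on $\mathbb S$ with $D_p\ge a$ and an accurate unweighted sampler. The auxiliary sampler runs in polynomial time using only $\nabla U$.*

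The proof is in Appendix B.5. If $D_p\ge a$ holds only for $s\le s_*$, the same argument gives $\mathcal D\le1/s_*$.

### 4.2. Further Examples

**Composition of two models.** Suppose $\rho$ is itself a pretrained model, supported in a ball of radius $O(\sqrt d)$ and then smoothed by Gaussian noise of fixed variance. Tweedie's formula gives the gradient bound in Assumption 2(a) for $w=d\rho/d\gamma$. Both denoisers are then available, and neither law needs to be log-concave.

**A check against a known threshold.** Let $p$ be uniform on $\{\pm1\}^d$. Its posterior covariance is diagonal and at most $I$, so $|v_p'|\le1$ and $D_p\ge s^{-2}$. Let $\rho$ be the centered Gaussian with precision $(1+\beta^2)I-\beta A$, where $0<\beta<1$ and the spectrum of $A$ lies in $[-2,2]$ and tends to the semicircle law. The Stieltjes transform of that law gives $t_\rho(s)=s+\beta^2/s-1-\beta^2$, so $D_\rho=1-\beta^2s^{-2}$. Hence $\mathcal D=0$ throughout the high-temperature range of the Sherrington–Kirkpatrick model, in agreement with [11, 12].

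## 5. Conclusion

In a random orientation, two denoising curves determine a schedule for weighted sampling and a condition under which it needs no additional calls to the pretrained model. Over classes defined by constant lower bounds on dimension, that condition is also necessary.

The result has limits. An error of $\epsilon d$ in KL does not imply closeness in total variation. We do not claim that $D_p+D_\rho\ge1$ is necessary for each individual pair. The theorem does not cover a non-centered $\rho$ or a weight aligned with the data. For a general weight, the auxiliary denoiser may be expensive to compute, although it never calls the base model.

## Appendix A. Related Work

**Guidance.** Methods such as [1, 20] modify the drift using the weight at the denoised estimate. The bias of such guidance is studied in [21]. Putting reward information into the noise instead appears in [22, 23]. The samplers of [4, 5] allow any bounded base and any orientation and have Wasserstein guarantees, but their cost is exponential in the number of features. Corollary 1 allows linearly many features, in a random orientation and with error measured by (5).

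**Mean-field sampling.** The closest results combine stochastic localization with message passing [11, 12, 13, 14]. Their main applications have product or spherical bases and Gaussian disorder, and they obtain Wasserstein or total variation accuracy. Theorem 1 gives a coarser guarantee for general regular bases and weights. Our condition says that $t_p(s)+t_\rho(s)-s$ is nondecreasing. It is an analogue of the unique fixed point criterion in [13].

**Borrowed ideas.** Building a solution from orthogonal increments is due to [15, 16]. Exchanging orthogonalized messages between two denoisers is the principle of vector approximate message passing [17], extended to nonseparable Lipschitz denoisers in [18]. Revealing a Haar matrix one vector at a time is used in [17, 19]. Our profile is a scale-dependent version of the MMSE dimension [10], and the threshold resembles the intersection law for randomly rotated convex cones [24]. Hiding a random codebook behind an inexact score is used for unweighted sampling in [25].

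**What is new here.** We couple two complete samplers so that they are exactly independent after averaging over $O$, yet finish close together. We then show that the information spent on this coupling is at most $\mathrm{KL}(\rho\|\gamma)$, up to a small error. This yields a bound on the output law without a Lipschitz condition on either denoiser.

## Appendix B. Technical Results

Write $\varepsilon^2=\mathcal D+h\log(1/h)$. The letter $C$ denotes absolute constants. Primes mark auxiliary quantities, which we now express in the coordinates of the weight by multiplying them by $O$. Let $x_k$ and $x_k'$ be the denoised estimates after block $k$, with $x_0=x_0'=0$. The *seeds* are the independent random variables used inside the denoisers and for replacing zero projections. They are included in every filtration.

### B.1. Drawing the Orientation Last

Consider the following game with $O\sim\mathsf H$, lasting fewer than $d$ rounds. A player extends two orthonormal lists $(e_i)$ and $(e_i')$ with $Oe_i=e_i'$. In round $i$, the player chooses the next vector of one list, using earlier replies and private randomness independent of $O$. The reply is $\chi e+\Pi\xi$. Here $e$ is the corresponding vector of the other list, $\Pi$ projects on the earlier vectors of that list, and $\chi^2\sim\chi^2_{d-i+1}$ and $\xi\sim\gamma$ are fresh.

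**Lemma 1.** *The replies are i.i.d. with law $\gamma$ and are independent of the private randomness. Given both, $O$ is uniform among the orthogonal matrices mapping one list to the other.*

*Proof.* Assume the last assertion before round $i$. Then $e$ is conditionally uniform on the unit sphere of $\ker\Pi$, so the reply is conditionally standard Gaussian. Given also $e$, the matrix is uniform subject to the additional constraint. The reply determines $e$, and otherwise contains only $\chi$ and $\Pi\xi$, which are conditionally independent of $O$. This completes the induction. ∎

Our algorithm is such a player. Its joint law with $O$ can therefore be generated in three stages.

**Stage 1.** Run the two samplers with independent Brownian motions $B$ and $B'$.

**Stage 2.** With a third independent Brownian motion $\tilde B$, set

$$
G_k=\frac{\tau_k\,\Delta_kB+\sqrt{1-\tau_k^2}\,\Delta_k\tilde B}{\sqrt{\Delta t_k}},\qquad G_k'=\frac{\Delta_kB'}{\sqrt{\Delta t_k'}}, \tag{7}
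$$

where $\Delta_k$ is the increment over block $k$. This gives $(G_k,\Delta_kB)$ the same Gaussian law as in the algorithm. Apply Gram–Schmidt to the two lists

$$
G_1,x_1,\dots,G_K,x_K\qquad\text{and}\qquad x_0',G_1',x_1',\dots,G_K',x_K' .
$$

Call the results $g_1,u_1,\dots,g_K,u_K$ and $g_1',u_1',g_2',\dots,u_K',g_{K+1}'$.

**Stage 3.** Draw $O$ uniformly subject to $Og_k=g_k'$ and $Ou_k=u_k'$ for $k\le K$.

We define a comparison law $\mathbb M$ by changing only Stage 1. Take independent true processes (2), with $X\sim p$ and $X'\sim\rho$, and define $B=Y-\int\widehat M$ and $B'=Y'-\int\widehat M'$. Stages 2 and 3 apply the same kernel to the paths and seeds as before. By data processing and Pinsker's inequality,

$$
\mathrm{TV}\big(\mathrm{Law}(O,\widehat X),\ \mathbb M_{O,\,Y_T/T}\big)\le\sqrt{(\mathcal E+\mathcal E')/2}=o(1). \tag{8}
$$

Expectations in B.2 and B.3 are under $\mathbb M$.

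### B.2. The Two Samplers Meet

**Lemma 2.** $\limsup_d\mathbb E\|OX-X'\|^2/d\le C\varepsilon^2$.

*Proof.* Let $\mathcal F_t$ be generated by $Y$ and $\tilde B$ up to time $t$. Put $R_t=X-M_t$.

**The residual is nearly orthogonal to the past.** For $r>0$,

$$
\Sigma_t=\mathbb E[R_{t+r}R_{t+r}^\top\mid\mathcal F_t]+\operatorname{Cov}(M_{t+r}\mid\mathcal F_t).
$$

The first term is at most $I/r$, the error covariance of the estimator $(Y_{t+r}-Y_t)/r$. The second has expected trace $\mathbb E\|R_t\|^2-\mathbb E\|R_{t+r}\|^2$. Thus $\limsup\mathbb E\|\Sigma_t\|_{\rm op}/d\le v_p(t)-v_p(t+r)$. Letting $r\downarrow0$ gives $\mathbb E\|\Sigma_t\|_{\rm op}=o(d)$. Consequently,

$$
\mathbb E|\langle y,R_t\rangle|=o(d),\qquad \mathbb E\|P_VR_t\|^2=o(d) \tag{9}
$$

for every $\mathcal F_t$-measurable vector $y$ with $\mathbb E\|y\|^2=O(d)$ and every $\mathcal F_t$-measurable subspace $V$ of bounded dimension.

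**One block.** Fix $k$, write $t=t_{k-1}$, and let $V$ be the span of $g_j,u_j$ for $j<k$. Put $\Delta M=R_t-R_{t_k}$. By (9), $P_V\Delta M=o_P(\sqrt d)$ and $\langle\Delta M,R_{t_k}\rangle=o_P(d)$. Regularity then gives

$$
\|\Delta M\|^2/d\to\delta_k^2:=s_{k-1}^{-1}-s_k^{-1}
$$

in probability.

By (7), $G_k=G_k^\circ+\tau_k(\Delta t_k)^{-1/2}\int_t^{t_k}(M_r-\widehat M_r)\,dr$, where

$$
\sqrt{\Delta t_k}\,G_k^\circ=\tau_k\int_t^{t_k}R_r\,dr+\Gamma,\qquad \Gamma=\tau_k\Delta_kW+\sqrt{1-\tau_k^2}\,\Delta_k\tilde B .
$$

Assumption 3 gives $G_k-G_k^\circ=o_P(1)$. By (F1), $G_k^\circ$ is standard Gaussian and independent of $\mathcal F_t$. Hence $g_k=G_k^\circ/\sqrt d+o_P(1)$.

We compute $\langle\Delta M,G_k^\circ\rangle$ from three estimates. First, $\langle R_{t_k},G_k^\circ\rangle=o_P(d)$ by (9). Second, $\langle R_t,\Gamma\rangle=O_P(\sqrt d)$ by independence. Third, for $r\ge t$,

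$$
\frac{\langle R_t,R_r\rangle}d=\frac{\|R_r\|^2+\langle M_r-M_t,R_r\rangle}d\to v_p(r)
$$

in $L^1$, with $L^1$ norms bounded uniformly in $r$. Let $\bar v_k$ be the average of $v_p$ over $[t_{k-1},t_k]$. Dominated convergence yields

$$
\langle\Delta M,g_k\rangle/\sqrt d\to\alpha_k:=\tau_k\sqrt{\Delta t_k}\;\bar v_k .
$$

Now $x_k-x_{k-1}=\Delta M+o_P(\sqrt d)$, by Assumption 3 and, for $k=1$, by centering. This vector lies in $V+\operatorname{span}(g_k,u_k)$, and its coefficient on $u_k$ is nonnegative. Therefore

$$
(x_k-x_{k-1})/\sqrt d=\alpha_kg_k+\beta_ku_k+o_P(1),\qquad \beta_k=(\delta_k^2-\alpha_k^2)^{1/2}. \tag{10}
$$

The same argument applies to the auxiliary process, with $\tau_k$ replaced by 1 and $V$ by $\operatorname{span}(g_1',u_1',\dots,g_k')$. If $\bar v_k'$ is the average of $v_\rho$ over $[t_{k-1}',t_k']$, it gives

$$
(x_k'-x_{k-1}')/\sqrt d=\beta_k'u_k'+\alpha_k'g_{k+1}'+o_P(1), \tag{11}
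$$

where $\beta_k'=\sqrt{\Delta t_k'}\,\bar v_k'$ and $\alpha_k'=(\delta_k^2-\beta_k'^2)^{1/2}$.

Sum (10) and (11), and use Stage 3. With $\alpha_{K+1}=\alpha_0'=0$, we obtain, in probability,

$$
\frac{\|Ox_K-x_K'\|^2}d\to\sum_{k=1}^{K+1}(\alpha_k-\alpha_{k-1}')^2+\sum_{k=1}^K(\beta_k-\beta_k')^2. \tag{12}
$$

**Matching the coefficients.** Put $I_k=[s_{k-1},s_k]$ and define $\phi_k,\psi_k\ge0$ by

$$
\phi_k^2=\int_{I_k}\frac{1-D_\rho}{s^2}\,ds,\qquad \psi_k^2=\int_{I_k}\frac{D_\rho}{s^2}\,ds=\delta_k^2-\phi_k^2 .
$$

For $s\in I_k$, both $s\bar v_k$ and $s\bar v_k'$ lie in $[e^{-h},e^h]$. By (4),

$$
\alpha_k^2=\bar v_k^2\Big[\int_{I_k}(1-D_\rho)\,ds-\Big(\int_{I_k}(1-D_p-D_\rho)\,ds\Big)_+\Big].
$$

Since $e^{2h}-1\le4h$ and $\sum_k\delta_k^2\le1$, it follows that

$$
\sum_k|\alpha_k^2-\phi_k^2|=\sum_k|\beta_k^2-\psi_k^2|\le4h+3\mathcal D,
$$

$$
\sum_k|\beta_k'^2-\psi_k^2|=\sum_k|\alpha_k'^2-\phi_k^2|\le4h .
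$$

The choice of the $s_k$ gives $\phi_k\le h$, with equality unless $I_k$ has an endpoint $e^{jh}$. There are at most $2J$ such blocks. Setting $\phi_0=\phi_{K+1}=0$, we get

$$
\sum_{k=1}^{K+1}(\phi_k-\phi_{k-1})^2\le(4J+2)h^2\le Ch\log(1/h).
$$

Because $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, the triangle inequality in $\ell^2$ bounds the limit in (12) by $C\varepsilon^2$.

Finally, $\|X-x_K\|^2/d$ and $\|X'-x_K'\|^2/d$ both tend to $1/S\le h$. Thus $\|OX-X'\|^2/d\le C\varepsilon^2+o_P(1)$. This variable is at most $2(\|X\|^2+\|X'\|^2)/d$, which converges in $L^1$. Uniform integrability gives the bound in expectation. ∎

### B.3. The Information Cost

**Lemma 3.** $\mathrm{KL}(\mathbb M_{O,X}\,\|\,\mathsf H\otimes p)\le\mathrm{KL}(\rho\|\gamma)+2\varepsilon^2d+o(d)$.

*Proof.* **A reference law.** Order the variables as follows. Start with $X$ and the seeds. For each $k$, list $G_k$, the base path on block $k$, $G_k'$, and the auxiliary path on block $k$. End with $O$. The variable $X'$ is not listed.

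Define $\mathbb Q$ by keeping each successive conditional law of $\mathbb M$, except that those of $G_k$ and $G_k'$ are replaced by $\gamma$. The last variable is always drawn as in Stage 3. Then $\mathbb Q$ describes a player in Lemma 1 whose private randomness includes $X$, with the orientation drawn last. Hence $\mathbb Q_{O,X}=\mathsf H\otimes p$. By data processing and the chain rule, the divergence in the lemma is at most the sum of the expected conditional divergences of the $G_k$ and $G_k'$ from $\gamma$.

**Cost of the replies.** Given the preceding variables, $\sqrt{\Delta t_k}\,G_k$ is the increment of a Brownian motion with adapted drift $\tau_k(X-\widehat M_t)$. By (F3), its contribution is at most

$$
\frac{\tau_k^2}2\int_{t_{k-1}}^{t_k}\Big(\mathbb E\|R_t\|^2+\mathbb E\|M_t-\widehat M_t\|^2\Big)dt .
$$

The variables preceding $G_k'$ consist of the auxiliary past and variables independent of the auxiliary process. By (F1), $\sqrt{\Delta t_k'}\,G_k'$ is then the increment of a Brownian motion with drift $M_t'-\widehat M_t'$. By (F3), these terms contribute at most $\mathcal E'$ in total.

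We have $\tau_k^2\Delta t_k\le\int_{I_k}(1-D_\rho)\,ds$ and $\bar v_k\le e^h/s$ on $I_k$. Therefore

$$
\mathrm{KL}(\mathbb M_{O,X}\|\mathsf H\otimes p)\le\frac d2\sum_k\tau_k^2\Delta t_k\,\bar v_k+o(d)\le\frac{e^hd}2\int_1^S\frac{1-D_\rho}s\,ds+o(d). \tag{13}
$$

**Comparison with the weight.** Let $Y'=Y'_{t_K'}$, and let $\mathsf h$ denote differential entropy. By (F2) and the substitution $t=t_\rho(s)$,

$$
I(X';Y')=\frac d2\int_1^S\frac{D_\rho}s\,ds+o(d).
$$

The Gaussian maximizes entropy at a given variance, so $\mathsf h(X'\mid Y')\le\mathsf h(\gamma)-\frac d2\log S+o(d)$. Since $\mathbb E\|X'\|^2=d+o(d)$,

$$
\mathrm{KL}(\rho\|\gamma)=\mathsf h(\gamma)-\mathsf h(X'\mid Y')-I(X';Y')+o(d)\ge\frac d2\int_1^S\frac{1-D_\rho}s\,ds-o(d).
$$

Combine this with (13), using $\frac12(e^h-1)\log S\le2h\log(1/h)$. ∎

### B.4. Proof of Theorem 1

**The achieved weight.** Under Assumption 2(a),

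$$
|\log w(x)-\log w(x')|\le\eta\,(\sqrt d+\|x\|+\|x'\|)\,\|x-x'\|.
$$

Under 2(b), the same difference is at most $2\eta d\|x-x'\|/\|x'\|$. In that case $\|X'\|^2\sim\chi_d^2$, so $\mathbb E\|X'\|^{-2}=1/(d-2)$. In both cases, Cauchy–Schwarz and Lemma 2 give

$$
\mathbb E_{\mathbb M}\log w(OX)\ge\mathbb E\log w(X')-C\eta\varepsilon d-o(d).
$$

We have $\mathbb E\log w(X')=\mathrm{KL}(\rho\|\gamma)$, which cancels the leading term in Lemma 3. Since $\varepsilon^2\le2$,

$$
\Lambda:=\mathrm{KL}(\mathbb M_{O,X}\|\mathsf H\otimes p)-\mathbb E_{\mathbb M}\log w(OX)\le C(1+\eta)\varepsilon d+o(d). \tag{14}
$$

**The normalizing constant.** Let $\sigma$ be uniform on $\mathbb S$. In both cases, $\mathbb E_{\mathsf H}Z_O=\int w\,d\sigma$. Under 2(b), this equals 1. Under 2(a), it is at most $e^{O(\sqrt d)}$. Indeed, the shell $|\|x\|-\sqrt d|\le1$ has Gaussian measure bounded below, $\log w$ changes radially by $O(\sqrt d)$ within it, and $\int w\,d\gamma=1$. Jensen's inequality gives $\mathbb E_{\mathsf H}\log Z_O\le o(d)$.

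The values of $\log Z_O$ lie in an interval of length $O(d)$. By (8), its expectations under $\mathbb M$ and $\mathsf H$ differ by $o(d)$.

Let $F$ be the density of $\mathbb M_{O,X}$ with respect to $\mathbb P(dO,dx)=\mathsf H(dO)\,q_O(dx)$. Then

$$
0\le\int F\log F\,d\mathbb P=\Lambda+\mathbb E_{\mathsf H}\log Z_O+o(d)\le\Lambda+o(d). \tag{15}
$$

If $\mathcal D=0$, apply (14) and (15) with exact denoisers on fine grids and let $h\downarrow0$. This proves $\mathbb E_{\mathsf H}\log Z_O=o(d)$.

**Returning to the algorithm.** Couple the algorithm with $\mathbb M$ so that the two pairs in (8) agree with probability $1-o(1)$. On agreement, set $X^\star=X$. Otherwise, draw $X^\star$ from $q_O$, using the algorithm's $O$. On agreement, $\widehat X-X^\star=W_T/T$, and $\|W_T\|/T\le2\sqrt{d/T}$ with probability $1-o(1)$.

The density of $(O,X^\star)$ with respect to $\mathbb P$ is at most $F+1$. Since $(F+1)\log(F+1)\le F\log F+F+1$,

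$$
\mathbb E\,\mathrm{KL}(\nu_O\|q_O)\le\int F\log F\,d\mathbb P+2 .
$$

Together with (14) and (15), this proves (5). ∎

### B.5. Regular Laws and the Proof of Corollary 1

**Lemma 4.**

*(i) Suppose $\mathbb EX=0$, $\mathbb E\|X\|^2=d$, and $\sup_y\|\nabla m_t(y)\|_{\rm op}\le\zeta(t)$, with $\zeta$ locally bounded and independent of $d$. Then every subsequence has a further subsequence on which $\mu$ is regular.*

*(ii) Suppose $E$ is a subspace of dimension $\lceil ad\rceil$ and $W_2^2\big(\mu,N(0,a^{-1}P_E)\big)=o(d)$, where $W_2$ is the Wasserstein distance. Then $\mu$ is regular with $D_\mu\equiv a$.*

*Proof.* Put $v_d(t)=\mathbb E\|X-M_t\|^2/d$.

(i) By (F1), $|v_d'|\le\zeta$, so Arzelà–Ascoli gives a continuous subsequential limit. Fix $r>t$. By (F1) and Grönwall's inequality, $\|M_r-M_t\|$ is a Lipschitz function of a Brownian path, with a constant independent of $d$. The Gaussian Poincaré inequality bounds its variance by $O(1)$. Since $\mathbb E\|X-M_r\|^2\le d/r$ and $r$ is arbitrary, $\operatorname{Var}\|X-M_t\|=o(d)$. Regularity follows.

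(ii) The denoiser of the Gaussian is $\ell_t(y)=P_Ey/(a+t)$. The Wasserstein coupling shows that $\|X-\ell_t(Y_t)\|^2/d\to a/(a+t)$ in $L^1$. Girsanov's theorem and convexity of the KL divergence between the two observation paths give

$$
\tfrac12\int_0^t\mathbb E\|M_r-\ell_r(Y_r)\|^2dr\le\tfrac t2\,W_2^2=o(d).
$$

By Pythagoras, $v_d(t)\to a/(a+t)$ in $L^1_{\rm loc}(dt)$. Monotonicity gives convergence at every $t>0$, and $t=0$ follows from the coupling. Pythagoras again gives $\mathbb E\|M_t-\ell_t(Y_t)\|^2=o(d)$ for every $t$. Thus $\mu$ is regular and $t_\mu(s)=a(s-1)$. ∎

*Proof of Corollary 1.* For the weight (6), $\rho\propto\exp(-U(Px)-\lambda\|x\|^2/2)$ is centered. The Brascamp–Lieb inequality gives $\Sigma_t\preceq I/(\lambda+t)$, with equality on $\ker P$. Hence

$$
(1-a)d/\lambda\le\mathbb E\|X'\|^2\le d/\lambda .
$$

By continuity, some $\lambda\in[1-a,1]$ gives $\mathbb E\|X'\|^2=d$. Since $\nabla U(0)=0$, Assumption 2(a) holds with $\eta=L+1$. Lemma 4(i) gives regularity along subsequences.

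For this $\rho$, we have $v_d\ge(1-a)/(\lambda+t)$. By (F1),

$$
-v_d'\le\frac{v_d}{\lambda+t}\le\frac{v_d^2}{1-a}.
$$

Thus $1/v_d$, and also its limit, is $(1-a)^{-1}$-Lipschitz. This means $D_\rho\ge1-a$.

Each value of the auxiliary denoiser is the mean of a strongly log-concave law with condition number at most $1+L/(1-a)$. Langevin Monte Carlo estimates it to inverse-polynomial mean squared error with polynomially many evaluations of $\nabla U$ [27]. ∎

### B.6. Proof of Theorem 2

Use the weight (6) with $n=\lfloor(1-b)d\rfloor$ and $U(y)=L\|y\|^2/2$. Then $\rho$ is Gaussian and its parameter $\lambda$ converges. By Corollary 1, applied with $1-b$ in place of $a$, it is regular along the full sequence with $D_\rho\ge b$. On $\mathbb S$, we have $w(Ox)\propto e^{-L\|POx\|^2/2}$. We will choose $\kappa$ small, then $r\le1/4$ small, and then $L$ large.

**Spherical estimates.** The unit sphere of $\mathbb R^\ell$ has an $r$-net with at most $(3/r)^\ell$ points. If $u$ is uniform on that sphere and $\Pi$ is a projection of rank $j<\ell$, then [26, Lemma 2.2] implies

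$$
\Pr(\|\Pi u\|\le r)\le(er^2\ell/j)^{j/2}. \tag{16}
$$

Let $\mathcal B_r=\{x\in\mathbb S:\|POx\|\le r\sqrt d\}$. Under $\sigma$, the density of $\|POx\|/\sqrt d$ at $r$ is $r^{n-1}$ times a nonincreasing function. Hence

$$
\sigma(\mathcal B_{2r})\le2^n\sigma(\mathcal B_r),\qquad r^n\le\sigma(\mathcal B_r)\le(er^2d/n)^{n/2}. \tag{17}
$$

**The base.** Let $p_0$ be uniform on $\mathbb S\cap E$, where $\dim E=\lceil ad\rceil$. Put $N=d/\sigma(\mathcal B_r)$, which does not depend on $O$. Independently of $O$, draw a Poisson process $\mathcal C$ with intensity $N\sigma$. Define

$$
p\propto p_0+\frac1{dN}\sum_{x\in\mathcal C}\delta_x,\qquad \mathcal A_O=\mathcal C\cap\mathcal B_{2r}.
$$

Define $p^-$ in the same way with $\mathcal A_O$ removed. Given $O$, the set $\mathcal A_O$ is independent of $p^-$, and $\mathbb E|\mathcal A_O|\le d\,2^d$.

**A fixed ball misses $\mathcal A_O$.** Fix $O$ and $y\in\mathbb R^d$, and let $x$ be uniform on $\mathcal B_{2r}$. Given $POx$, the remaining $d-n$ coordinates of $Ox$ are uniform on a sphere of radius at least $\sqrt d/2$. Project these coordinates on a hyperplane orthogonal to the corresponding part of $Oy$. If $\|x-y\|\le\kappa\sqrt d$, the projection has norm at most $\kappa\sqrt d$. By (16), this has probability at most $(5\kappa)^{d-n-1}$. Since $d-n\ge bd$, we can choose $\kappa$ so that, for large $d$,

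$$
\Pr\big(\operatorname{dist}(y,\mathcal A_O)\le\kappa\sqrt d\ \big|\ O\big)\le d\,2^d(5\kappa)^{d-n-1}\le e^{-2cd}. \tag{18}
$$

**Three likely events.** For small $r$, the following hold with probability $1-o(1)$.

1. *We have $|\mathcal C|\le2N$, $|\mathcal A_O|\le3^d$, and $\mathcal C\cap\mathcal B_r\ne\emptyset$.* These follow from the means of the three Poisson counts.

2. *The subspace $E$ misses $\mathcal B_{2r}$.* Otherwise, a point of an $r\sqrt d$-net of $\mathbb S\cap E$ lies in $\mathcal B_{3r}$. This has probability at most $(3/r)^{\lceil ad\rceil}(9er^2d/n)^{n/2}$. Because $a<1-b$, the bound tends to zero for small $r$.

3. *Every ball of radius $\kappa\sqrt d$ centered on $\mathbb S$ contains at least $3^de^{3cd}$ points of $\mathcal C$.* Take a $\kappa\sqrt d/2$-net with at most $(6/\kappa)^d$ points. Each cap of that radius has measure at least $(\kappa/6)^d$, so its count is Poisson with mean at least $N(\kappa/6)^d$. By (17), this exceeds $2\cdot3^de^{3cd}$ for small $r$. A Chernoff bound and a union bound over the net prove the claim.

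**The target lies on $\mathcal A_O$.** On these events, the unnormalized weighted mass of $\mathcal A_O$ is at least $(dN)^{-1}e^{-Lr^2d/2}$. The mass of its complement is at most $2e^{-2Lr^2d}$. Since $N\le dr^{-n}$, a large constant $L$ gives $q_O(\mathcal A_O)\ge1-e^{-d}$.

**Queries do not reveal $\mathcal A_O$.** The base lies on a sphere, so the posterior for a query $(t,y)$ is proportional to $e^{\langle y,x\rangle}p(dx)$. Put $\bar y=\sqrt d\,y/\|y\|$, using any fixed point of $\mathbb S$ if $y=0$. The factor $e^{\langle y,x\rangle}$ is nonincreasing in $\|x-\bar y\|$.

Suppose $\operatorname{dist}(\bar y,\mathcal A_O)>\kappa\sqrt d$. By event 3, at least $3^de^{3cd}$ points outside $\mathcal A_O$ have posterior weight no smaller than that of any point of $\mathcal A_O$. By event 1, the posterior mass of $\mathcal A_O$ is at most $e^{-3cd}$. The denoisers of $p$ and $p^-$ therefore differ by at most $2\sqrt d\,e^{-3cd}$. Their noisy answers are within total variation distance $\sqrt d\,e^{-2cd}$.

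Run the algorithm with the oracle for $p^-$. Given $O$, its queries and output are independent of $\mathcal A_O$. By (18), all the points $\bar y$ and the output are farther than $\kappa\sqrt d$ from $\mathcal A_O$, except with probability $(e^{cd}+1)e^{-2cd}$. Couple this run to the run for $p$ by maximally coupling successive answers. Outside the failure events already counted, the runs differ with probability at most $\sqrt d\,e^{-cd}$. This proves the second assertion of the theorem for the random base.

**Fixing the base.** By averaging, for each large $d$ there is a realization of $\mathcal C$ with $|\mathcal C|\le2N$ for which that assertion holds with probability $1-o(1)$. The resulting $p$ does not depend on $O$. It differs from $p_0$ by mass at most $2/d$, so $W_2^2(p,p_0)\le8$. Radial coupling gives $W_2^2(p_0,N(0,a^{-1}P_E))=O(1)$. By Lemma 4(ii), $p$ is regular with $D_p\equiv a$. ∎
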